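# Circumference, treewidth, and the topological obstructions to robust synchronization on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a manifold that descend a sum of pairwise disagreement terms can be trapped away from consensus. This is known to happen to long cycles on multiply connected manifolds. This paper determines which classes of connected graphs can be freed of spurious minimizers by one smooth coupling with a nondegenerate minimum at agreement, for all positive edge weights and robustly under small perturbations of the coupling. The answer covers all closed connected manifolds except simply connected four-manifolds. If the manifold is multiply connected, the classes are those of bounded circumference. If it is simply connected and its second homotopy group is nontrivial, they are those of bounded treewidth. If both groups vanish, there is no restriction. In each positive case the coupling can be the squared chordal distance of an analytic embedding, and the extrinsic consensus algorithm then converges almost globally. The main step is a proof that graphs of bounded treewidth carry no approximately conformal harmonic functions with small increments.

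## 1 Introduction

Whether a network of identical agents reaches consensus depends on the manifold, on the graph, and on the function that couples neighbours. Markdahl (2018) isolated the part played by the manifold. If it is multiply connected, then a long cycle of agents can be wound around a hole, and gradient descent cannot unwind it. He noted that some other graphs behave like cycles, and asked how far simple connectedness is sufficient for synchronization.

This paper determines which pairs of a manifold and a class of graphs are obstructed by topology. We ask for one coupling that has no spurious minimizers on any graph of the class, whatever its size and edge weights, and that keeps this property when perturbed slightly. Theorem 10 gives the answer.

| Closed connected manifold | Classes for which such a coupling exists |
|---|---|
| $\pi_1\neq0$ | those of bounded circumference |
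| $\pi_1=0$, $\pi_2\neq0$, dimension $\neq4$ | those of bounded treewidth |
| $\pi_1=\pi_2=0$, dimension $\neq4$ | all classes |

Thus the fundamental group obstructs exactly the classes with arbitrarily long cycles. The second homotopy group obstructs exactly the classes with arbitrarily large grid minors. The middle row applies to the two-sphere and to complex projective spaces. It allows rings, rings with a bounded coupling range, and series-parallel networks, all of unbounded size.

Earlier results mostly fix the coupling. All connected graphs synchronize on round spheres of dimension at least two (Markdahl et al., 2018) and on simply connected real Stiefel manifolds (McRae and Boumal, 2024). Kajigaya (2023) excludes stable discrete harmonic maps into certain homogeneous spaces. For a given metric, simple connectedness is not sufficient (Markdahl, 2021). On the circle, sufficient conditions on the graph include density (Kassabov et al., 2021) and rank-width one of the weight matrix (Wu, 2026). Potential shaping removes spurious minimizers on the circle and on $\mathsf{SO}(3)$, using information such as a bound on the number of agents (Sarlette and Sepulchre, 2009; Tron et al., 2012). Our couplings use this shaping idea. We know of no earlier link between synchronization and treewidth.

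Averaging the second variation over a family of vector fields goes back to Lawson and Simons (1973). White (1986) and Elworthy and Rosenberg (1996) connect the contraction of quadratic energies with the vanishing of $\pi_1$ and $\pi_2$. Our metric uses an exponential Morse weight in the manner of Witten (1982).

The picture behind the middle row is an elastic net stretched over a sphere. A fine mesh can hold on to it. We shape the manifold so that a net can hold on only if its tension is almost isotropic. The random walk along such a net looks like planar Brownian motion, which does not hit prescribed points. A random walk on a graph of bounded treewidth does hit them, because it must pass through small separators.

## 2 Preliminaries

Let $M$ be a closed connected smooth manifold of dimension $n\ge1$. Spaces of smooth functions and metrics carry the $C^\infty$ topology.

Graphs are finite and simple. A *minor* is obtained by deletions and edge contractions. The *circumference* is the length of a longest cycle, and is zero for a tree. A graph has *treewidth* at most $k$ if it is a subgraph of a chordal graph with no clique of size $k+2$. Taking minors does not increase treewidth. A perfect elimination ordering of the chordal graph gives the following property.

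**(E)** The nodes can be labelled $1,\dots,N$ so that, for every $\ell$, each component of the subgraph induced on $\{1,\dots,\ell\}$ has at most $k$ neighbours outside itself.

**Theorem 1** (Robertson and Seymour, 1986). *If a class of graphs has unbounded treewidth, then every planar graph is a minor of one of its members.*

**Theorem 2** (Smale, 1962; Milnor, 1965; Barden, 1965; Perelman, see Morgan and Tian, 2007). *If $M$ is simply connected and $n\ne4$, then $M$ has a Morse function without critical points of index $1$. If also $\pi_2(M)=0$, then it has one without critical points of index $1$ or $2$.*

Given a metric $g$, let $d$ be its distance and put $D=d^2$. Radii called $r$ are below half the injectivity radius. The symbol $\delta$ denotes the difference of a quantity across a pair of points or an edge, with tangent vectors compared by parallel transport. For $Y=(Y_x,Y_y)$ at a pair with $d\le r$, put
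$$\|Y\|^2=|\delta Y|^2+d^2(|Y_x|^2+|Y_y|^2).$$
Suppose that a smooth function $e(x,y)$ and its differential vanish on the diagonal. Taylor's formula in the coordinates $(x,y-x)$ gives
$$|\mathrm de(Y)|\le C\|e\|_{C^4}\,d\,\|Y\|,\qquad |\operatorname{Hess}e(Y,Y)|\le C\|e\|_{C^4}\|Y\|^2. \tag{1}$$
If $e=O(d^3)$, both bounds gain a factor $d$, with constants depending on $e$. A vector field on $M$ acts on pairs and on configurations by moving every point.

**Definition 3.** An equilibrium set is *almost globally asymptotically stable* (AGAS) if it is stable and attracts all initial conditions outside a set of measure zero.

## 3 Distributed control design on manifolds

### 3.1 Couplings

**Definition 4.** A *coupling* is a smooth symmetric function $\varphi\ge0$ on $M\times M$ that vanishes exactly on the diagonal and satisfies $\varphi(x,y)=g_\varphi(y-x,y-x)+O(|y-x|^3)$ in charts, for a Riemannian metric $g_\varphi$.

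Couplings form an open subset of the space of smooth symmetric functions that vanish on the diagonal. All perturbations are taken in that space.

Let $G$ be a connected graph on $N$ nodes with weights $w_{ij}>0$. The disagreement function and the consensus manifold are
$$U(x)=\sum_{\{i,j\}\in E(G)}w_{ij}\,\varphi(x_i,x_j),\qquad \mathcal C=\{x\in M^N: x_1=\dots=x_N\}.$$
Sums written $\sum w(\cdots)$ run over edges.

**Algorithm 5.** Agent $i$ follows $\dot x_i=-\tfrac12\nabla_iU$, with the gradient taken in the metric $g_\varphi$.

An embedding $\iota:M\to\mathbb R^m$ defines the *chordal coupling* $|\iota(x)-\iota(y)|^2$. For it, Algorithm 5 is the extrinsic consensus algorithm of Markdahl (2018), which includes the Kuramoto and Lohe models. The intrinsic algorithm (Tron et al., 2013) uses $D$, which is not smooth on the cut locus. It is treated in Section 4.4.

### 3.2 Problem description

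A point is *second-order critical* if $\mathrm dU=0$ and $\operatorname{Hess}U\succeq0$ there. A *trap* is a nonempty compact set $K\subset M^N\setminus\mathcal C$ with $\min_KU<\min_{\partial K}U$.

**Definition 6.** The graph $G$ is

- *$\varphi$-synchronizing* if, for all positive weights, every local minimizer of $U$ lies in $\mathcal C$;
- *strictly $\varphi$-synchronizing* if the same holds for every second-order critical point;
- *$\varphi$-multistable* if $U$ has a trap for some positive weights.

The problem is to find the classes of connected graphs whose members are all $\varphi$-synchronizing for every $\varphi$ in some nonempty open set.

### 3.3 Consensus optimization

**Proposition 7.**

1. *If $\varphi$ is analytic and $G$ is strictly $\varphi$-synchronizing, then $\mathcal C$ is AGAS for all weights.*
2. *If $U$ has a trap, then it has a local minimizer outside $\mathcal C$, and $\mathcal C$ is not AGAS.*
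3. *If a connected minor of $G$ is $\varphi$-multistable, then so is $G$.*

*The statement about minimizers in 2, and statement 3, also hold with $D$ in place of $\varphi$.*

*Proof.* The first claim is standard; see McRae and Boumal (2024, Section 1.2). The function $U$ is a Lyapunov function for $\mathcal C$. Every trajectory converges, by the Łojasiewicz inequality. The trajectories that converge to critical points with a negative Hessian eigenvalue form a null set, by the centre-stable manifold theorem.

For the second claim, the set $\{x\in K:U(x)<\min_{\partial K}U\}$ is nonempty, open and forward invariant. It contains a local minimizer.

For the third, let $K$ be a trap for a minor $H$. Partition the nodes of $G$ into connected sets, one for each node of $H$, so that each edge of $H$ is represented by an edge of $G$. Give that edge the weight it has in $H$. Give weight $A$ to a spanning tree of each set, and weight $1/A$ to all other edges. Choose one node in each set, and let $K'$ consist of the configurations whose chosen nodes form a point of $K$.

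As $A\to\infty$, a bound on $U$ forces each set to collapse to a point. The minima of $U$ over $K'$ and $\partial K'$ therefore tend to the corresponding minima for $H$. So $K'$ is a trap for large $A$. ∎

Our couplings act on short edges like geodesic springs, or like softer ones.

**Definition 8.** Fix a metric $g$. A function $\varphi$ is *$\eta$-elastic* at a pair, with *stiffness* $\tau>0$, if for all $Y$
$$|\mathrm d\varphi(Y)-\tau\,\mathrm dD(Y)|\le\eta\tau d\|Y\|,\qquad \operatorname{Hess}\varphi(Y,Y)\le\tau\operatorname{Hess}D(Y,Y)+\eta\tau\|Y\|^2 .$$

The property is preserved by sums, and by composition with any $F$ such that $F'>0$ and $F''\le0$. Suppose it holds on $\{d\le r\}$ with stiffness bounded below. Then (1) shows that it persists under small perturbations, with a slightly larger $\eta$.

**Proposition 9.** *Let $0<r_0\le r$ and $\eta,\eta',\mu>0$. Let $\chi$ be a coupling that equals $D$ on $\{d\le r\}$, and put $\varphi_0=1-e^{-\mu\chi}$. Consider the couplings that are $\eta$-elastic on $\{d\le r\}$ and whose first and second derivatives are within $\eta'$ of those of $\varphi_0$ on $\{d\ge r_0\}$. The interior of this set contains the chordal coupling of an analytic embedding.*

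The proof is in Appendix A.

## 4 Main results

**Theorem 10.** *Let $M$ be a closed connected manifold and $\mathfrak G$ a class of connected graphs. Say that $(M,\mathfrak G)$ is unobstructed if one of the following holds:*

- *$\pi_1(M)\ne0$ and $\mathfrak G$ has bounded circumference;*
- *$\pi_1(M)=0$, $\pi_2(M)\neq0$, and $\mathfrak G$ has bounded treewidth;*
- *$\pi_1(M)=\pi_2(M)=0$.*

*(a) Suppose that the pair is unobstructed and that $M$ is not a simply connected four-manifold. Then there is an open set of couplings $\varphi$ for which every $G\in\mathfrak G$ is strictly $\varphi$-synchronizing. This set contains the chordal coupling of an analytic embedding. For each analytic coupling in it, $\mathcal C$ is AGAS for all $G\in\mathfrak G$ and all positive weights.*

*(b) Suppose that the pair is obstructed. Then, for every $\varphi$ in an open dense set of couplings, some $G\in\mathfrak G$ is $\varphi$-multistable. If $\pi_1(M)\ne0$, this holds for every coupling.*

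### 4.1 Multiply connected manifolds

**Proposition 11.** *For every $M$ and $k\ge2$ there is an open set of couplings, containing the chordal coupling of an analytic embedding, for which all connected graphs of circumference at most $k$ are strictly synchronizing. If $\pi_1(M)\ne0$, then for every coupling all sufficiently long cycles are multistable.*

*Proof.* The second statement follows by the argument of Markdahl (2018). Take unit weights. Let $K$ consist of the configurations whose edges have length at most $r$ and whose geodesic polygon is not contractible. On $\partial K$ some edge has length $r$, so $U\ge c>0$. Spacing the agents along a fixed noncontractible loop gives $\min_KU=O(1/N)$.

For the first statement, fix a metric and take $r$ small. On any ball of radius $r/2$ with centre $x_0$, the radial field $Y^0(x)=-\log_xx_0$ then satisfies $\mathrm dD(Y^0)\ge\frac32D$ and $\|Y^0\|\le2d$. Each such ball also has an orthonormal frame $(E_a)$ with uniformly bounded derivatives. At a $\frac14$-elastic pair in the ball,
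$$\mathrm d\varphi(Y^0)\ge\tau D,\qquad \sum_a\operatorname{Hess}\varphi(E_a,E_a)\le C_0\tau D, \tag{2}$$
where $C_0$ depends only on the metric. Put $r_0=r/(2k^2)$. We seek couplings that are $\frac14$-elastic on $\{d\le r\}$ and satisfy
$$\Delta_x\varphi+C_0r|\nabla_x\varphi|<0\quad\text{on }\{d\ge r_0\}. \tag{3}$$

*Construction.* Take $r_1$ slightly larger than $r$. Choose a smooth $f$ with $f(t)=t$ for $t\le r^2$, with $f'>0$ below $r_1^2$ and $f'=0$ above it, and with $f''/f'\to-\infty$ as $t\uparrow r_1^2$. Then $\Delta_xf(D)\le0$ on $\{d\ge r_2\}$ for some $r_2\in(r,r_1)$.

Let $\Gamma$ be the symmetric Green function, scaled so that $\Delta_x\Gamma=1$ off the diagonal. Let $\theta(d)$ be a cutoff that is $0$ for $d\le r$ and $1$ for $d\ge r_2$. For small $\epsilon>0$, the coupling $\chi=f(D)-\epsilon\theta\Gamma$ has $\nabla_x\chi\neq0$ on $\{0<d\le r_2\}$ and $\Delta_x\chi\le-\epsilon$ on $\{d\ge r_2\}$.

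For $\varphi=1-e^{-\mu\chi}$, the left side of (3) is a positive multiple of
$$\Delta_x\chi-\mu|\nabla_x\chi|^2+C_0r|\nabla_x\chi|.$$
This is negative on $\{d\ge r_0\}$ for large $\mu$. Proposition 9 supplies the required open set.

*Synchronization.* Let $x$ be second-order critical. Take an end block of $G$ with cut node $v$. If $G$ has only one block, let $v$ be any node. A path in a block has at most $k^2$ edges (Dirac, 1952).

Call the components formed by the block's edges of length at most $r_0$ *clusters*. A cluster $A$ lies within distance $r/2$ of each of its agents. Centre $Y^0$ at one of them, choosing $x_v$ if $v\in A$. Move $A$ along $Y^0$ and keep all other agents fixed. Criticality and (2) give
$$\sum_{\rm int}w\tau D\le r\sum_{\rm ext}w|\nabla_x\varphi|. \tag{4}$$
Here "int" and "ext" denote the edges of the block with two ends and one end in $A$, respectively.

Suppose that $v\notin A$. Move $A$ along each $E_a$ and sum the second variations. By (2) and (4),
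$$0\le\sum_{\rm ext}w\,(\Delta_x\varphi+C_0r|\nabla_x\varphi|).$$
The sum is nonempty and its edges are longer than $r_0$, which contradicts (3).

The block is therefore a single cluster, and (4) shows that all its agents coincide. Restrict $U$ to the configurations in which they coincide. This gives a second-order critical point for the graph with the block contracted. Induction on the number of blocks gives $x\in\mathcal C$. ∎

### 4.2 Simply connected manifolds

**Definition 12.** An *$\eta$-stable net* in $(M,g)$ is a weighted graph, not necessarily connected, together with a configuration such that:

- every edge has length at most $\eta$, and $V:=\sum wD$ equals $1$;
- $|\mathrm dV(Y)|\le\eta$ and $\operatorname{Hess}V(Y,Y)\ge-\eta$ whenever $\max|Y_i|\le1$ and $\sum w|\delta Y|^2\le1$.

The next lemma is where treewidth enters. Its third hypothesis says that $z$ is approximately harmonic and approximately conformal. The proof is in Appendix B.

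**Lemma 13.** *For all $k,R,C_0$ there is $\epsilon_0>0$ with the following property. Let $z$ be a complex function on the nodes of a weighted graph, and suppose that:*

1. *$\sum w|\delta z|^2\le C_0$, and the edges with an end in $\{|z|\le R\}$ contribute at least $1/C_0$ to this sum;*
2. *$|\delta z|\le\epsilon_0$ on every edge;*
3. *$\big|\sum w\,\delta z\,\delta f\big|+\big|\sum w(f_i+f_j)(\delta z)^2\big|\le\epsilon_0$ for every real $f$ that vanishes where $|z|>3R$ and satisfies $|f|\le1$ and $\sum w(\delta f)^2\le1$.*

*Then the graph has treewidth greater than $k$.*

**Proposition 14.** *Suppose that $M$ has a Morse function $h$ without critical points of index $1$. For every $k$ there are a metric $g$ and $\eta>0$ such that no $\eta$-stable net has treewidth at most $k$. If $h$ has no critical points of index $2$ either, then $g$ and $\eta$ can be chosen so that there is no $\eta$-stable net at all.*

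*Proof.* The metric depends on two small parameters $\epsilon$ and $\sigma$, chosen in that order. Constants $c,C>0$ are independent of both.

*Step 1: the metric.* Around each critical point $p$, of index $j$, choose a chart in which $h=h(p)+\frac12(|x''|^2-|x'|^2)$ with $x'\in\mathbb R^j$. Take the charts disjoint, and let $g_0$ be a metric that is Euclidean in them. Let $\theta_p$ be a cutoff supported in the chart and equal to $1$ near $p$. Write $y=(u,s)=(x',x'')/\sigma$, and put
$$P=e^{-|u|^2/2},\qquad Q=(1+|u|^2)^{-2},\qquad W_p=(P+\epsilon Q)(1+|s|^2),$$
$$g=\exp\Big(\sigma^{-1/2}h+\sum_p\theta_p\log W_p\Big)\,g_0 .$$
Define the vector fields $b=-\nabla^{g_0}h$ and $X_{p,a}=\theta_p\,\partial/\partial u_a$ for $1\le a\le j$. With $\mathcal L$ the Lie derivative, put $L=\mathcal L_b+\sum\mathcal L_{X_{p,a}}^2$.

For $p$ of index $2$, define $K_p=\{|u|\le6,\,|s|\le1\}$ and $B_p=\{|u|\le24,\,|s|\le2\}$. Let $K$ be the union of the $K_p$. We claim that
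$$Lg\le(C\epsilon\mathbf 1_K-c\epsilon)\,g\ \text{ on }M,\qquad Lg\le C\epsilon g-c(|s|^2g+g_s)\ \text{ on }B_p, \tag{5}$$
where $g_s$ is the $|\mathrm ds|^2$ part of $g$.

Consider first the region where $\theta_p=1$. There $b=(u,-s)$. With $\mathcal A=\Delta_u+u\cdot\nabla_u+2$,
$$L(W_p|\mathrm dy|^2)=\Big[\frac{\mathcal A(P+\epsilon Q)}{P+\epsilon Q}-\frac{2|s|^2}{1+|s|^2}\Big]W_p|\mathrm dy|^2-4W_p|\mathrm ds|^2 .$$
Direct calculation gives
$$\mathcal AP=(2-j)P,\qquad \mathcal AQ\le(27\cdot\mathbf 1_{|u|\le6}-1)\,Q .$$
For $j\ge3$ and small $\epsilon$, the first fraction is at most $-\frac12$. For $j=2$ it is at most $C\epsilon\mathbf 1_{|u|\le6}-c\epsilon$, because $P\le CQ$ everywhere and $Q\le CP$ on $\{|u|\le 6\}$. For $j=0$ the whole expression is at most $-2W_p|\mathrm dy|^2$.

In this region $g$ is a constant multiple of $e^\omega W_p|\mathrm dy|^2$, where $\omega=\frac12\sigma^{3/2}(|s|^2-|u|^2)$. The factor $e^\omega$ adds
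$$b\cdot\nabla\omega+\Delta_u\omega+|\nabla_u\omega|^2+2\nabla_u\omega\cdot\nabla_u\log W_p$$
to the bracket. The first term is nonpositive. The others are $O_\epsilon(\sigma^{1/2})$, since $|y|\le C/\sigma$ and $\nabla_u\log W_p$ is bounded.

On the rest of $M$ we have $|\nabla h|\ge c$. The factor $\exp(\sigma^{-1/2}h)$ contributes $-\sigma^{-1/2}|\nabla h|^2g$ to $\mathcal L_bg$. All other terms of $Lg$ are $O_\epsilon(\log(1/\sigma))\,g$. This proves (5) once $\sigma$ is small enough in terms of $\epsilon$.

*Step 2: a stable net sits on a critical point of index 2.* Suppose there are $\eta$-stable nets with $\eta\to0$. Below, $o(1)$ refers to this limit with $\epsilon$ and $\sigma$ fixed.

Orient each edge, and let $v$ be the initial velocity of its geodesic, so that $|v|=d$. For a smooth field $X$,
$$XD=(\mathcal L_Xg)(v,v)+O(d^3),\qquad X^2D=(\mathcal L_X^2g)(v,v)+O(d^3).$$
Also $X^2V=\operatorname{Hess}V(X,X)+\mathrm dV(\nabla_XX)$. Since $\mathrm dV$ is $o(1)$ on each fixed smooth field,
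$$\sum_{p,a}\operatorname{Hess}V(X_{p,a},X_{p,a})=\sum w\,(Lg)(v,v)+o(1). \tag{6}$$
Every term on the left is at least $-o(1)$. By (5), the edges starting in $K$ contribute at least $c$ to $V$. If $K$ is empty, this is a contradiction, which proves the last assertion.

Otherwise, pass to a subsequence along which the edges starting in one set $K_p$ contribute at least $c$. On $B_p$, the metric is a constant multiple of $W|\mathrm dy|^2$, where $W=P(u)(1+|s|^2)+O(\epsilon)$ in $C^2$. Absorb the constant into the weights.

From now on, sums run over the edges inside $B_p$, and $\delta$ denotes coordinate differences. Put $X=X_{p,1}$. Then (5) and (6) give
$$\sum w|\delta y|^2\le C,\qquad \operatorname{Hess}V(X,X)+\sum w\big(|\delta s|^2+|s|^2|\delta y|^2\big)\le C\epsilon+o(1). \tag{7}$$

*Step 3: the net is harmonic and conformal there.* Identify the $u$-plane with $\mathbb C$. A *test field* is a variation $Y$ in the $u$-directions, supported in $\{|u|\le18,\,|s|\le\frac32\}$, with $\max|Y_i|\le C$ and $\sum w|\delta Y|^2\le C$. Up to a change of $C$, test fields are preserved under multiplication by a fixed smooth function of $u$. Write $\alpha\approx\beta$ if $|\alpha-\beta|\le C\sqrt\epsilon+o(1)$, uniformly over test fields.

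We have $\operatorname{Hess}V(Y,Y)\le C$. Apply stability to $X\pm\sqrt\epsilon\,Y$ and use (7). This gives $\operatorname{Hess}V(X,Y)\approx0$. We also have $\mathrm dV(Y)\approx0$.

To evaluate these two quantities, replace $D$ by $\frac12(W(y_i)+W(y_j))|\delta y|^2$. The difference is $O(d^3)$, so by (1) the error is $o(1)$. The coordinate second derivative of $V$ differs from its Hessian by $\mathrm dV$ applied to a Christoffel term. That term is bounded and has bounded energy, so this error is also $o(1)$. By (7), we may then replace $W$ by $P$ and $\delta y$ by $\delta u$.

For a smooth function $F(u)$, define
$$J_F(Y)=\sum w\big[2F\langle\delta u,\delta Y\rangle+\langle\nabla F,Y\rangle|\delta u|^2\big].$$
Undifferenced factors may be evaluated at either end of an edge, at a cost of $o(1)$. Since $X=\partial/\partial u_1$ is constant on $B_p$, the two relations become
$$J_P(Y)\approx0,\qquad J_{\partial_1P}(Y)\approx0. \tag{8}$$

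For smooth real $F$ and $\lambda$, the product rule gives
$$\begin{aligned}J_F(\lambda Y)-J_{\lambda F}(Y)&\approx\sum wF\big[2\langle\nabla\lambda,\delta u\rangle\langle Y,\delta u\rangle-\langle\nabla\lambda,Y\rangle|\delta u|^2\big]\\&=\sum wF\operatorname{Re}\big(\overline{Y\nabla\lambda}\,(\delta u)^2\big).\end{aligned} \tag{9}$$
Take $F=P$ and $\lambda=\partial_1\log P=-u_1$. The left side is $\approx0$ by (8), and $P\nabla\lambda$ does not vanish. Hence, for all test fields,
$$\sum w\operatorname{Re}\big(\overline Y(\delta u)^2\big)\approx0 . \tag{10}$$
Next take $F=1$ and $\lambda=P$. Then (8)–(10) give $J_1(PY)\approx0$. Hence, for all test fields,
$$\sum w\langle\delta u,\delta Y\rangle\approx0 . \tag{11}$$

Let $f$ be as in Lemma 13, for $z=u$ and $R=6$, on the subgraph of edges inside $B_p$. Let $\zeta(s)$ be a cutoff equal to $1$ for $|s|\le1$ and to $0$ for $|s|\ge\frac32$. Apply (10) and (11) to $Y=\zeta f$ and $Y=\mathrm i\zeta f$. By (7) and the Cauchy–Schwarz inequality, removing $\zeta$ changes the sums by $O(\sqrt\epsilon)+o(1)$.

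The hypotheses of Lemma 13 therefore hold with $C_0$ independent of $\epsilon$ and with tolerance $C\sqrt\epsilon+o(1)$. If $\epsilon$ is small in terms of $k$, the nets eventually have treewidth greater than $k$. ∎

We next construct couplings whose long edges carry almost no force at a second-order critical point.

**Proposition 15.** *Suppose that $(M,g)$ has no $\eta$-stable net of treewidth at most $k$, where $k\le\infty$ and $0<\eta\le1$. Then there is an open set of couplings, containing the chordal coupling of an analytic embedding, for which all connected graphs of treewidth at most $k$ are strictly synchronizing.*

*Proof.* Take $r\le\eta$. Choose finitely many vector fields $X_a$ on $M$ that span the tangent space of $M\times M$ at every pair with $d\ge r$. By (1), there is $C_1$ such that $\sum_a\operatorname{Hess}\varphi(X_a,X_a)\le C_1\tau D$ at all $1$-elastic pairs with $d\le r$. Put $\Lambda=4C_1/\eta$.

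We seek couplings that are $\eta/6$-elastic on $\{d\le r\}$ and such that each pair with $d\ge r$ has a number $\nu>0$ with
$$|\mathrm d\varphi|<\nu,\qquad \operatorname{Hess}\varphi\prec\nu I,\qquad \sum_a\operatorname{Hess}\varphi(X_a,X_a)<-\Lambda\nu . \tag{12}$$
By compactness, (12) is an open condition.

*Construction.* The quotient of $\{d\ge r\}$ by the exchange of the two points is a compact manifold with boundary. Each component meets the boundary. It therefore has a Morse function that equals $D$ near the boundary, exceeds $r^2$ in the interior, and has no critical point of index $0$ (Milnor, 1965, Theorem 8.1). Lift this function and extend it by $D$ to obtain a coupling $\chi$.

Before lifting, compose with diffeomorphisms supported near the critical points. In this way we make the positive Hessian eigenvalues less than $1$ and the negative ones as large in modulus as we wish. Since the $X_a$ span, we can arrange that $\chi$ satisfies (12) with $\nu=1$ near its critical points in $\{d\ge r\}$.

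For $\varphi_0=1-e^{-\mu\chi}$ we have
$$\mathrm d\varphi_0=\mu e^{-\mu\chi}\mathrm d\chi,\qquad \operatorname{Hess}\varphi_0=\mu e^{-\mu\chi}(\operatorname{Hess}\chi-\mu\,\mathrm d\chi\otimes\mathrm d\chi).$$
Near the critical points, (12) holds with $\nu=\mu e^{-\mu\chi}$. Elsewhere on $\{d\ge r\}$, the sum $\sum_a\mathrm d\chi(X_a)^2$ is bounded below. For large $\mu$, (12) holds there with $\nu=C\mu e^{-\mu\chi}$, where $C$ depends only on $\chi$. Proposition 9 supplies the required open set.

*Synchronization.* Let $x\notin\mathcal C$ be second-order critical. Call an edge short if $d\le r$ and long otherwise. Put $V=\sum_{\rm short}w\tau D$, with the stiffnesses frozen at $x$. Summing the second variations along the $X_a$ gives
$$\Lambda\sum_{\rm long}w\nu\le C_1V.$$
In particular $V>0$, and we scale the weights so that $V=1$.

If $\max|Y_i|\le1$ and $\sum_{\rm short}w\tau|\delta Y|^2\le1$, then $\sum_{\rm short}w\tau\|Y\|^2\le3$. Elasticity and (12) give
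$$|\mathrm dV(Y)|\le\frac{\sqrt3\,\eta}6+\frac{\sqrt2\,C_1}\Lambda\le\eta,\qquad \operatorname{Hess}V(Y,Y)\ge-\frac\eta2-\frac{2C_1}\Lambda=-\eta .$$
The short edges, with weights $w\tau$, thus form an $\eta$-stable net. The graph therefore has treewidth greater than $k$. ∎

The obstruction in the opposite direction is proved in Appendix C.

**Proposition 16.** *Let $\pi_1(M)=0$ and $\pi_2(M)\neq0$. There is an open dense set of metrics $g$ with the following property. If $\varphi$ is a coupling with $g_\varphi=g$, or if $\varphi=D$, then some connected planar graph is $\varphi$-multistable.*

### 4.3 Proof of Theorem 10

For (a), use Proposition 11 if $\pi_1(M)\neq0$. Otherwise use Theorem 2 and Propositions 14 and 15. Proposition 7 gives the AGAS statement.

For (b), suppose first that $\pi_1(M)\ne0$. Every cycle is a minor of some member of $\mathfrak G$, so Propositions 11 and 7 apply.

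Otherwise $\pi_2(M)\neq0$ and $\mathfrak G$ has unbounded treewidth. The map $\varphi\mapsto g_\varphi$ is continuous, and every small change of $g_\varphi$ is induced by a small change of $\varphi$. The metrics of Proposition 16 therefore pull back to an open dense set of couplings. Theorem 1 and Proposition 7 complete the proof. ∎

**Remark 17.** Dimension four is excluded only because of Theorem 2. Part (a) holds for every four-manifold that has the required Morse function, including $S^4$, $\mathbb{CP}^2$ and $S^2\times S^2$.

### 4.4 Intrinsic consensus

**Corollary 18.** *Let $\pi_1(M)=0$, $\pi_2(M)\ne0$ and $n\ne4$. A class of connected graphs has bounded treewidth if and only if, for all metrics in some nonempty open set, all its members are $D$-synchronizing.*

*Proof.* If the treewidth is unbounded, apply Proposition 16, Theorem 1 and Proposition 7.

Suppose that it is at most $k\ge2$, and take $g$ and $\eta$ from Proposition 14. For $g'$ near $g$, the squared distance $D'$ is $\eta/3$-elastic near the diagonal, with stiffness $1$.

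Let $x\notin\mathcal C$ be a local minimizer of $\sum wD'$. Subdivide each edge into $m$ edges of weight $mw$, and space the new agents equally along a shortest geodesic. By the Cauchy–Schwarz inequality, the result is again a local minimizer. Its graph has treewidth at most $k$. For large $m$ it is, after scaling the weights, an $\eta$-stable net for $g$. This is a contradiction. ∎

## 5 Example: the Lohe model on the two-sphere

On the round sphere $S^2$, the coupling $\varphi_0=|x-y|^2$ synchronizes every connected graph (Markdahl et al., 2018). Only part of this result is robust.

**Corollary 19.** *A class of connected graphs is $\varphi$-synchronizing for all couplings $\varphi$ in some neighbourhood of $\varphi_0$ if and only if it has bounded treewidth.*

*Proof.* Necessity follows from Theorem 10(b).

For sufficiency, let $X_a(x)=a-\langle a,x\rangle x$, with $a$ running over an orthonormal basis of $\mathbb R^3$. With $t=\langle x,y\rangle$,
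$$\sum_a\operatorname{Hess}\varphi_0(X_a,X_a)=8t-4(1+t^2)=-\varphi_0^2 . \tag{13}$$
Suppose that $\|\varphi-\varphi_0\|_{C^4}\le\kappa$, and let $x\notin\mathcal C$ be second-order critical. Scale the weights so that $\sum w\varphi_0=1$. By (1) and (13), $\sum w\varphi_0^2\le C\kappa$. The edges longer than $\kappa^{1/8}$ thus have total weight $O(\kappa^{1/2})$. After a further scaling, the remaining edges form an $\eta$-stable net for the round metric, where $\eta\to0$ as $\kappa\to0$.

By (13), such nets satisfy $\operatorname{Hess}V(X_a,X_a)=o(1)$ for each $a$. Every point has a Mercator chart in which some $X_a$ equals $\partial/\partial u_1$ and the metric is $\operatorname{sech}^2(u_1)|\mathrm du|^2$. Cover the sphere by finitely many small discs in such charts. Along a subsequence, one disc carries a fixed share of $V$.

Step 3 of Proposition 14 used only that $P$ is smooth and positive with $\nabla\partial_1\log P\neq0$. It applies to that disc with $P=\operatorname{sech}^2u_1$, with no $s$-variables and with $\epsilon$ arbitrarily small. By Lemma 13, the treewidth tends to infinity as $\kappa\to0$. ∎

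## 6 Conclusions

Apart from simply connected four-manifolds, two homotopy groups and two graph parameters decide whether a class of weighted networks can be synchronized robustly by pairwise gradient descent. When it can, the extrinsic algorithm suffices, provided that the embedding is chosen for the class.

The proofs give no bound on the embedding dimension or on the size of the admissible perturbations. The negative results choose the edge weights, so they do not classify unweighted networks. Part (a) of Theorem 10 for general simply connected four-manifolds is not settled here.

## Appendix A. Proof of Proposition 9

We use the heat kernel $p_t$, as in the embeddings of Bérard et al. (1994). On $\{d\le r\}$, the function $(4\pi t)^{n/2}e^{D/4t}p_t$ converges in $C^\infty$, as $t\to0$, to a positive function equal to $1$ on the diagonal (Ludewig, 2019). On $\{d\ge r_0\}$, $p_t$ and its derivatives decay faster than any power of $t$. Put
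$$n_t(x)=(4\pi t)^{n/4}p_t(x,x)^{1/2},\qquad K_t(x,y)=\frac{p_t(x,y)}{\sqrt{p_t(x,x)p_t(y,y)}}\le1 .$$
Then $n_t\to1$ in $C^\infty$.

On $\{d\le r\}$ we have $K_t=e^{-\psi_t/4t}$, where $\psi_t$ is symmetric, vanishes on the diagonal, and tends to $D$ in $C^\infty$. Hence $1-K_t$ is $\eta/2$-elastic there for small $t$.

For a symmetric kernel $q$, write $q^\flat(x,y)=q(x,x)+q(y,y)-2q(x,y)$. Choose a finite symmetric combination $q$ of products of Laplace eigenfunctions that is close to $-\varphi_0/2$. Then $q^\flat$ is close to $\varphi_0$. For small $t$, the kernel
$$q_t=\frac{q+t^{-1}p_t}{n_t\otimes n_t}$$
is positive semidefinite, because $t^{-1}p_t$ dominates $q$ on the finitely many eigenfunctions involved. Moreover,
$$q_t^\flat=\Big(\frac q{n_t\otimes n_t}\Big)^\flat+2t^{-1}(4\pi t)^{-n/2}(1-K_t).$$

The first term is a coupling close to $\varphi_0$, so it is $\eta/2$-elastic on $\{d\le r\}$ with stiffness bounded below. The second term is nonnegative and $\eta/2$-elastic there, and its derivatives tend to zero on $\{d\ge r_0\}$. Thus $q_t^\flat$ is an interior point of the set in question.

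Truncating the eigenfunction expansion of $p_t$ gives an interior point of the form $|\iota(x)-\iota(y)|^2$, with $\iota:M\to\mathbb R^m$. We may approximate $\iota$ by a map that is analytic for a compatible analytic structure on $M$. Since the resulting function is a coupling, $\iota$ is an embedding. ∎

## Appendix B. Proof of Lemma 13

Suppose there are examples of treewidth at most $k$ with tolerances $\epsilon\to0$. Contract the edges with $\delta z=0$, adding the weights of parallel edges, and delete isolated nodes. Scale the weights so that $\sum w|\delta z|^2=1$. The hypotheses persist up to constants.

The numbers $m_i=\frac12\sum_jw_{ij}|z_j-z_i|^2$ are positive and sum to $1$. The set $\{|z|\le R\}$ has mass at least some fixed $c>0$. Let $(Z_t)_{t\in\mathbb R}$ be the stationary reversible Markov chain with distribution $m$ and jump rates $w_{ij}/m_i$. Let $\mathcal A$ be its generator. Put $T=R^2/80$, and fix $t_0\le T/4$ with $6\sqrt{t_0/T}\le c/8$.

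*Step 1: the walk hits prescribed nodes.* Label the nodes as in (E), and write $Z^*_I=\max_{t\in I}Z_t$. For each node $v$, let $\ell(v)\ge v$ be a median of $Z^*_{[0,t_0]}$ given $Z_0=v$.

Let $S(v)$ consist of $\ell(v)$ and the outside neighbours of the component of $v$ in $\{1,\dots,\ell(v)\}$. Then $|S(v)|\le k+1$. If $Z_0=v$ and $Z^*_{[0,t_0]}\le\ell(v)\le Z^*_{[t_0,T]}$, then the walk visits $S(v)$ during $[t_0,T]$. Hence
$$\mathbb P_v(Z\text{ visits }S(v)\text{ during }[t_0,T])\ge\tfrac12-b(v),\qquad b(v):=\mathbb P_v(Z^*_{[t_0,T]}<\ell(v)).$$

To bound $b$, put $p(v)=\mathbb P_v(Z^*_{[0,2t_0]}>Z^*_{[2t_0,T]})$. Given $Z_0$, the past and the future are independent and have the same law. Together with stationarity, this gives
$$\tfrac12\mathbb E\,b(Z_0)\le\mathbb P(Z^*_{[-t_0,0]}>Z^*_{[t_0,T]})\le\mathbb E\,p(Z_0),$$
$$\mathbb E\,p(Z_0)^2\le\mathbb P\big(Z^*_{[-2t_0,2t_0]}>Z^*_{[-T,-2t_0]\cup[2t_0,T]}\big).$$
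The shifts of the last event by the multiples of $4t_0$ in $[0,T-2t_0]$ are pairwise disjoint. There are at least $T/(8t_0)$ of them, so its probability is at most $8t_0/T$.

Thus $\mathbb E\,b(Z_0)\le6\sqrt{t_0/T}\le c/8$. The nodes with $|z(v)|\le R$ and $b(v)\le\frac14$ have mass at least $c/2$.

*Step 2: the image of the walk is nearly Brownian.* The process
$$X_t=z(Z_t)-z(Z_0)-\int_0^t\mathcal Az(Z_s)\,\mathrm ds$$
is a martingale with jumps of size at most $\epsilon$. Its predictable brackets are
$$\langle X,\overline X\rangle_t=2t,\qquad\langle X,X\rangle_t=\int_0^tH(Z_s)\,\mathrm ds,\qquad H(i)=\frac1{m_i}\sum_jw_{ij}(z_j-z_i)^2 .$$

Let $\zeta$ be a Lipschitz cutoff equal to $1$ on $\{|z|\le2R\}$ and to $0$ on $\{|z|\ge3R\}$. Let $q$ be the real or imaginary part of $\zeta(z)\mathcal Az$ or of $\zeta(z)H$. Write $\mathcal E(f)=\sum w(\delta f)^2$. The third hypothesis, applied to $\zeta(z)f$, gives
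$$\Big|\sum_im_if_iq_i\Big|\le C\epsilon\max\{\|f\|_\infty,\mathcal E(f)^{1/2}\}$$
for every $f$. By the Hahn–Banach theorem, $q=q_0+\mathcal A\psi$ with $\sum m_i|q_0(i)|\le C\epsilon$ and $\mathcal E(\psi)^{1/2}\le C\epsilon$.

We now use the forward–backward martingale decomposition (Kipnis and Varadhan, 1986; Lyons and Zheng, 1988). Let $\Psi$ and $\Psi'$ be the martingale parts of $\psi(Z_t)$ and $\psi(Z_{T-t})$. Then
$$-2\int_0^t\mathcal A\psi(Z_s)\,\mathrm ds=\Psi_t+\Psi'_T-\Psi'_{T-t}.$$
Both martingales have variance $2T\mathcal E(\psi)$ at time $T$. Doob's inequality gives
$$\mathbb E\sup_{t\le T}\Big|\int_0^tq(Z_s)\,\mathrm ds\Big|\le C\epsilon. \tag{14}$$

By Step 1 and Markov's inequality, there is a node $v$ with $|z(v)|\le R$ and $b(v)\le\frac14$ such that (14) holds, with a larger $C$, for the walk started at $v$ and all four choices of $q$. Start the walk there.

Let $t_*$ be the time at which $z(Z_t)$ leaves $\{|z|\le2R\}$. Uniformly for $t\le t_*\wedge T$, in probability,
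$$z(Z_t)=z(v)+X_t+o(1),\qquad \langle X,X\rangle_t=o(1).$$
By Doob's inequality, $\mathbb P(t_*\le T)\le8T/R^2+o(1)=\frac1{10}+o(1)$.

Continue $X$ after $t_*$ by an independent planar Brownian motion. By the martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4), the resulting process converges in law on $[0,T]$ to planar Brownian motion.

*Step 3: contradiction.* With probability at least $\frac14-\frac1{10}-o(1)$, this process passes within $o(1)$ of the set $z(S(v))-z(v)$ during $[t_0,T]$. That set is deterministic and has at most $k+1$ points. Only its points of modulus at most $3R$ matter, and these converge along a subsequence.

In the limit, planar Brownian motion hits a fixed finite set during $[t_0,T]$ with probability at least $\frac3{20}$. This is impossible, since points are polar. ∎

## Appendix C. Proof of Proposition 16

For a positive continuous function $a$ on $S^2$, put $E_a(u)=\int a|\nabla u|_g^2$ on $H^1(S^2,M)$. Let $\|\cdot\|$ be the $L^2$ norm for some embedding of $M$. A *well* consists of such data, a smooth map $u_0$ and a radius $\rho$, such that the ball $\|u-u_0\|\le\rho$ contains no constant map and
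$$E_a(u_0)<\inf\{E_a(u):\|u-u_0\|=\rho\}. \tag{15}$$
Having a well is an open condition on $g$. We show that a well gives a planar trap, and that metrics with a well are dense.

*Step 1: discretization.* This follows the principle of Kohn and Sternberg (1989). Identify $S^2$ conformally with two unit squares glued along their boundaries. Let $G_m$ be the planar graph formed by the grid of mesh $1/m$. Weight each edge by the value of $a$ at its midpoint.

A configuration $x$ defines a piecewise constant map $\bar x$, which takes the value at the nearest node. Put $K_m=\{x:\|\bar x-u_0\|\le\rho\}$. This set does not meet $\mathcal C$. On the squares, $u_0$ is Lipschitz and is smooth away from the corners. Sampling it gives $\limsup\min_{K_m}U\le E_a(u_0)$.

Take $x^m\in\partial K_m$ with $U(x^m)$ bounded, and embed $(M,g)$ isometrically. Since $\varphi\ge cD$, the bilinear interpolants of $x^m$ are bounded in $H^1$. A subsequence converges weakly to a map $u\in H^1(S^2,M)$ with $\|u-u_0\|=\rho$.

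For each $\kappa>0$, only boundedly many edges are longer than $\kappa$. Discard the cells adjacent to them, whose total area tends to zero. On the other edges, $\varphi\ge(1-O(\kappa))|\delta x|^2$. On each cell, the Dirichlet energy of the interpolant is at most half the sum of $|\delta x|^2$ over its four sides. Weak lower semicontinuity gives $\liminf U(x^m)\ge E_a(u)$. By (15), $K_m$ is a trap for large $m$.

*Step 2: a nondegenerate minimal sphere.* By Poincaré duality and the Hurewicz theorem, $n=2$ or $n\ge4$. Suppose that $n\ge4$. A minimal sphere is *prime* if it is nonconstant and is not a nontrivial branched cover of another minimal surface. We use two published results.

- If $\pi_2(M)\neq0$, some nontrivial homotopy class contains an energy-minimizing harmonic sphere (Sacks and Uhlenbeck, 1981).
- For a dense set of metrics, every prime minimal sphere is an immersion with transversal crossings, and its only Jacobi fields are those generated by Möbius transformations (Moore, 2006, Main Theorem).

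Fix a metric $g$ in that dense set. The minimizer does not factor through $\mathbb{RP}^2$, since it would then be null-homologous and hence null-homotopic. If it covers a prime sphere, that sphere also minimizes energy in its own class.

We thus obtain a conformal harmonic immersion $u_0$ whose second variation is nonnegative, with kernel tangent to the Möbius orbit. There is a disc $\Omega\subset S^2$ that $u_0$ embeds and whose image meets no other sheet. If $n=2$, a conformal diffeomorphism has all these properties, for any metric.

Choose a conformal coordinate $y$ on $\Omega$ and three distinct points $y_1,y_2,y_3\in\Omega$. Let $\mathcal N$ be a small compact neighbourhood of the identity in the Möbius group. We require its elements to have Jacobian at least $\frac12$ near these points, and to move each point by less than a third of the least distance between them. Embed $(M,g)$ isometrically. Write $E^f$ for the unweighted energy in the metric $(1+f)g$.

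*Step 3: local minimality.* We claim that there is $\rho>0$ with the following property. If $\|f\|_{C^2}\le\rho$ and $u_0$ is harmonic for $(1+f)g$, then
$$\|u-u_0\|\le\rho\ \text{ and }\ E^f(u)\le E^f(u_0)\quad\Longrightarrow\quad u=u_0\circ\gamma^{-1}\text{ for some }\gamma\in\mathcal N. \tag{16}$$

Otherwise there are counterexamples $(u,f)$ with $\rho\to0$. Let $u^*$ be the point of the local orbit $\{u_0\circ\gamma^{-1}:\gamma\in\mathcal N\}$ nearest to $u$ in $L^2$, and put $\xi=u-u^*\neq0$. Then $u^*\to u_0$ smoothly. Expanding the energy in the ambient space gives
$$0\ge E^f(u)-E^f(u^*)=\int|\nabla\xi|^2+\int\langle N,\xi\rangle+o(1)\|\xi\|_{H^1}^2 .$$
Here $N$ is the ambient Euler–Lagrange expression at $u^*$. It is normal to $M$ and converges uniformly to $-2\Delta u_0$.

The normal part of $\xi$ is $\frac12\mathrm{II}(\xi^\top,\xi^\top)+O(|\xi|^3)$. Hence $\xi/\|\xi\|$ is bounded in $H^1$. A subsequence converges weakly in $H^1$, and strongly in $L^3$, to a field $v$. This field has norm one, is tangent to $M$, and is orthogonal to the orbit. It satisfies
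$$\int|\nabla v|^2-\langle\Delta u_0,\mathrm{II}(v,v)\rangle\le0 .$$
The left side is half the second variation of the energy, which contradicts Step 2.

Decrease $\rho$ so that the ball contains no constant map.

*Step 4: removing the Möbius degeneracy.* Fix $m\ge3$. Let $\beta$ be the $(m+1)$-st derivative in one direction of a nonzero bump function on the plane. For small $t>0$ put
$$\beta_t(y)=\sum_{l=1}^3\beta\big((y-y_l)/t\big).$$

Let $e_0\,\mathrm dy$ be the energy measure of $u_0$ on $\Omega$. Define $f$ on the image of $u_0$ by $f\circ u_0=-t^m\beta_t/e_0$. Extend it to be constant along normal geodesics, and multiply by a fixed cutoff in the normal distance. Then $\|f\|_{C^{m-1}}=O(t)$.

The normal derivative of $f$ vanishes along $u_0$. So $u_0$ remains conformal and minimal, and hence harmonic, for $(1+f)g$. Its new energy density is $e_0-t^m\beta_t$.

Put $I(u)=\int\beta_t|\nabla u|^2_{(1+f)g}$. Integration by parts in the term containing $e_0$ gives, uniformly for $\gamma\in\mathcal N$,
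$$I(u_0\circ\gamma^{-1})=O(t^{m+3})-t^m\int\beta_t(\gamma y)\beta_t(y)\,\mathrm dy .$$
At the identity, the last integral equals $3t^2\|\beta\|_2^2$.

The set $\mathcal N_\rho=\{\gamma\in\mathcal N:\|u_0\circ\gamma^{-1}-u_0\|=\rho\}$ is compact, independent of $t$, and omits the identity. Each of its elements therefore moves one of the three points by at least a fixed distance. For small $t$, at most two bumps contribute to the integral. By the Cauchy–Schwarz inequality, it is then at most $2\sqrt2\,t^2\|\beta\|_2^2$. Hence
$$I(u_0)<I(u_0\circ\gamma^{-1})\qquad\text{for all }\gamma\in\mathcal N_\rho. \tag{17}$$

Fix such a $t$. We claim that $a=1+\epsilon\beta_t$ gives a well for $(1+f)g$ when $\epsilon$ is small. If not, the direct method gives maps $u_\epsilon$, with $\epsilon\to0$ and $\|u_\epsilon-u_0\|=\rho$, such that
$$E^f(u_\epsilon)+\epsilon I(u_\epsilon)\le E^f(u_0)+\epsilon I(u_0).$$
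By (16), $E^f(u_\epsilon)\ge E^f(u_0)$. It follows that $I(u_\epsilon)\le I(u_0)$ and $E^f(u_\epsilon)\to E^f(u_0)$.

By (16) again, a weak limit has the form $u=u_0\circ\gamma^{-1}$ with $\gamma\in\mathcal N_\rho$. The energies converge, and $E^f+\epsilon_1I$ is weakly lower semicontinuous for a small fixed $\epsilon_1>0$. Hence $I(u)\le I(u_0)$, which contradicts (17).

Since $m$ is arbitrary and $t$ can be arbitrarily small, metrics with a well are dense. ∎
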